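# Extremes of randomly truncated time series: optimal rates for the extremal index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary heavy-tailed time series, randomly right-truncated by independent heavy-tailed variables. Truncation erases its clusters of extremes: the observed maximum and the Lynden-Bell integral estimator of the extreme value index have the same limit laws as for independent data. We show that the extremal index of the original series can still be recovered, and we determine the minimax rates. If clusters have a bounded range, the rate is an explicit power of $n$. If the dependence decays like $\exp(-k^a)$, no estimator attains a polynomial rate, however mild the truncation. The optimal error is $\exp(-\Theta(\sqrt{\log n}))$ for geometric decay, and it becomes a power of $\log n$ when $a<1/2$. All the rates are attained by an inclusion-exclusion version of the runs estimator.

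## 1. Introduction

Under random right truncation, a couple $(X,Y)$ is recorded only when $X\le Y$. When $X$ and $Y$ are heavy-tailed, with extreme value indices $\gamma_1$ and $\gamma_2$, almost all the large values of $X$ are lost. Gardes and Stupfler [6] showed that $\gamma_1$ and the extreme quantiles of $X$ can be estimated all the same. Worms and Worms [22] obtained a Hill-type estimator by integrating with respect to the Lynden-Bell estimator, and proved its asymptotic normality for $\gamma_1<\gamma_2$. Later works provided Gaussian approximations [1], random thresholds [10], bias reduction [9] and a semiparametric version [15].

These works concern independent data. In a time series, extremes come in clusters, with two well-known consequences. First, the asymptotic variance of the Hill estimator changes [4, 11]. Second, marginal quantiles no longer determine return levels. The maximum of $k$ terms behaves like that of $k\theta$ independent terms, where $\theta$ is the extremal index [13]. Extremal indices of incomplete series have been studied when the failures occur independently of the values [5, 8]. Truncation is of a different nature, because the probability of seeing an extreme tends to zero with its level. We are not aware of any result on the estimation of $\theta$ in this situation.

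We address both points. Theorem 1 shows that the first difficulty disappears: the limit law found in [22] holds unchanged for mixing series, whatever their clusters. The observed maximum also behaves as if $\theta$ were $1$. The information on $\theta$ therefore lies in the rare clusters of which several members survive.

Theorem 2, our main result, measures this information. It gives an estimator of $\theta$, which does not require the truncation law to be known, together with matching lower bounds in four regimes of dependence.

Several ideas come from other fields. Undoing a thinning by an alternating series goes back to Good and Toulmin [7], and the Poisson smoothing used in one regime is that of Orlitsky, Suresh and Wu [18]. Our polynomials are weighted variants of those used for approximate inclusion-exclusion [12, 14]. The closest minimax results concern lossy population recovery [16, 19], from which we borrow the description of thinning as the restriction of a generating function to a small disc. There, the data are independent strings, each entry is retained with a fixed known probability, and the rates are polynomial. Here, the retention probability is unknown and vanishes with the level, and the rates depend on the tail of the cluster size.

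Section 2 defines the estimators and states the results. Section 3 gives examples, and Section 4 a conclusion. The proofs are in Section 5, and the appendix contains two auxiliary lemmas.

## 2. Framework and statement of the results

### 2.1. Notations and definition of the estimators

Let $\mathbf X=(X_i)_{i\in\mathbb Z}$ be strictly stationary, with continuous marginal distribution function $F$. Let $(Y_i)$ be i.i.d. with continuous distribution function $G$, and independent of $\mathbf X$. We set $\bar F=1-F$, $\bar G=1-G$, $\xi_i=\mathbb I_{X_i\le Y_i}$ and $p=\mathbb E\xi_i$.

The sample $(X_i^*,Y_i^*)_{1\le i\le n}$ consists of the first $n$ couples with date $i\ge1$ and $\xi_i=1$, in chronological order. The dates are not recorded, so a lost couple leaves no trace. We denote by $\nu$ the unknown date of the last observation. For i.i.d. $X_i$, this is the model of [22].

The Lynden-Bell estimator is
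$$
F_n(x)=\prod_{i:X_i^*>x}\Big(1-\frac1{nC_n(X_i^*)}\Big),\qquad\text{where } C_n(x)=\frac1n\sum_{i=1}^n\mathbb I_{X_i^*\le x\le Y_i^*},
$$
and the estimator of [22], with threshold $t_n$, is
$$
\widehat\gamma_n=\frac1{\bar F_n(t_n)}\int_{t_n}^\infty\log(x/t_n)\,dF_n(x).
$$

The extremal index will be approached through the run probabilities [17, 21]
$$
\theta_r(t)=\mathbb P(X_1\le t,\dots,X_r\le t\mid X_0>t).
$$
To estimate them, we suppose that $G(1)=0<F(1)$. The terms $X_i\le1$ are then never lost, and we call them *markers*. They provide a clock that is not affected by truncation. They also provide an estimator $\bar G_n$ of $\bar G$, namely the empirical survival function of the $Y_i^*$ attached to markers.

Let $e_k$ be the $k$-th elementary symmetric polynomial, with $e_0=1$. Given real coefficients $(c_k)$, put
$$
\Phi(x_1,\dots,x_K)=\sum_{k=0}^Kc_k\,e_k(x_1,\dots,x_K),\qquad \varphi(K)=\sum_{k=0}^Kc_k\binom Kk .
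$$
Zero arguments do not affect $\Phi$. If its $K$ arguments are independent with mean $1$, then $\Phi$ has mean $\varphi(K)$. We will choose $\varphi(K)$ close to $\mathbb I_{K=0}$.

Fix an integer $r$ and three levels $1<t_-<t_+<T$. Let $\widehat W_i(t)=\mathbb I_{t<X_i^*\le T}/\bar G_n(X_i^*)$. Let $\mathcal J_i$ be the set of observations lying strictly between observation $i$ and the $r$-th marker after it. Summing over the observations followed by at least $r$ markers, we define
$$
A_n(t)=\sum_i\widehat W_i(t)\,\Phi\big((\widehat W_j(t))_{j\in\mathcal J_i}\big),\qquad B_n(t)=\sum_i\widehat W_i(t).
$$
Our estimator is
$$
\widehat\theta_n=\frac{A_n(t_-)-A_n(t_+)}{B_n(t_-)-B_n(t_+)},\tag{1}
$$
with the value $0$ when this is undefined. Taking differences cancels the products made only of values above $t_+$, which are the most variable ones.

### 2.2. Assumptions and results

Let $0<a\le1$, $L\ge1$, $\omega(k)=L\exp(-k^a/L)$ and $\eta=\gamma_1/\gamma_2$. Our first assumption is the following.

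**(A1)** The strong mixing coefficients of $\mathbf X$ satisfy $\alpha(k)\le\omega(k)$ for all $k\ge1$.

We write $\bar F^*(x)=\mathbb P(X_0>x\mid\xi_0=1)$ and $\gamma(t)=\mathbb E[\log(X_0/t)\mid X_0>t]$.

**Theorem 1.** *Assume (A1), and that $\bar F$ and $\bar G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$.*

*(i) If $n\bar F^*(x_n)\to\lambda\in(0,\infty)$, then $\mathbb P(\max_{i\le n}X_i^*\le x_n)\to e^{-\lambda}$.*

*(ii) Suppose that $\gamma_1<\gamma_2$, that $t_n\ge n^{c}$ for some $c>0$, and that $v_n=n\bar F(t_n)\bar G(t_n)\to\infty$. Then $\bar F_n(t_n)/\bar F(t_n)=1+O_{\mathbb P}(v_n^{-1/2})$ and*
$$
\sqrt{v_n}\,(\widehat\gamma_n-\gamma(t_n))\xrightarrow{\ \mathcal L\ }\mathcal N(0,s^2),\qquad s^2=p\gamma_1^2\,\frac{1+\eta^2}{(1-\eta)^3}.
$$

This is the variance obtained in [22]. The remaining bias $\gamma(t_n)-\gamma_1$ depends only on $F$, so it is also the same as for independent data.

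We now turn to the extremal index. Here $\gamma_1,\gamma_2>0$ are arbitrary, and $0<\beta\le1$ is a second order parameter. Let $\tau_r$ be the date of the $r$-th marker after date $0$.

**(A2)** $G(1)=0$, and for $x\ge1$ both $x^{1/\gamma_1}\bar F(x)$ and $x^{1/\gamma_2}\bar G(x)$ belong to $[1/L,L]$.

**(A3)** $\mathbb P(\tau_r>k)\le\omega(k)$ for all integers $r\ge1$ and $k\ge Lr$.

**(A4)** There is a number $\theta$ such that $|\theta_r(t)-\theta|\le L\bar F(t)^\beta+Lr\bar F(t)+\omega(r)$ for all $r,t\ge1$.

By O'Brien's characterization [17], the number $\theta$ in (A4) is the extremal index of $\mathbf X$. The restriction $\beta\le1$ is natural, since $\theta_r(t)=F(t)^r$ for independent data. We denote by $\mathcal P(a)$ the class of models satisfying (A1)–(A4).

For an integer $d\ge1$, we denote by $\mathcal Q(d)$ the subclass of $\mathcal P(1)$ in which clusters span at most $d+1$ dates, in the following sense.

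**(A5)** $\mathbb P(E\cap E')\le L\,\mathbb P(E)\mathbb P(E')$ for all $E\in\sigma(X_i,i\le0)$ and $E'\in\sigma(X_i,i>d)$. Moreover, $|\theta_d(t)-\theta|\le L\bar F(t)^\beta$ for $t\ge1$.

The minimax error over a class $\mathcal C$ is
$$
R_n(\mathcal C)=\inf\Big\{\delta:\ \text{some estimator }\widetilde\theta_n\text{ satisfies }\sup_{\mathcal C}\mathbb P(|\widetilde\theta_n-\theta|>\delta)\le\tfrac14\Big\}.
$$
We write $x_n\asymp y_n$ when $x_n/y_n$ stays between two positive constants for large $n$.

**Theorem 2.** *Fix $\gamma_1,\gamma_2,\beta$, and $d$ or $a$. For every sufficiently large $L$, the following holds.*

*(i) Let $\kappa=1+2\beta+(d+1)\eta+\beta(d\eta-1)_+$. If $d\gamma_1\ne\gamma_2$, then*
$$R_n(\mathcal Q(d))\asymp n^{-\beta/\kappa}.$$
*If $d\gamma_1=\gamma_2$, this holds with an additional factor $\sqrt{\log n}$ in the upper bound.*

*(ii) If $1/2<a\le1$, then*
$$-\log R_n(\mathcal P(a))\asymp(\log n)^{\frac{2a-1}{3a-1}}.$$

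*(iii) If $a=1/2$, then*
$$-\log R_n(\mathcal P(a))\asymp(\log\log n)^2.$$

*(iv) If $0<a<1/2$, then*
$$R_n(\mathcal P(a))=(\log n)^{-\frac{\beta}{(1+\beta)\eta}+o(1)}.$$

*The upper bounds are attained by the estimator (1). The lower bounds hold even if $F$ and $G$ are known.*

The estimator is tuned through a sequence $u=u_n\to0$, with
$$
t_-=(2L^2u)^{-\gamma_1},\qquad t_+=u^{-\gamma_1},\qquad T=u^{-(1+\beta)\gamma_1}.\tag{2}
$$
In case (i), we take $u=n^{-1/\kappa}$, $r=d$ and $c_k=(-1)^k\mathbb I_{k\le d}$. In the other cases, we take
$$
r=\lceil(2L\log(1/u))^{1/a}\rceil,\qquad m=\lceil(L+2)\log(1/u)\rceil.\tag{3}
$$
In cases (ii) and (iii), $\log(1/u)$ is a small constant $c_*$ times the right-hand side in the theorem, and $\varphi$ is the polynomial (10) below. In case (iv), $u^{(1+\beta)\eta}=(\log\log n)^2/\log n$ and $c_k=(-1)^k\,\mathbb P(\mathrm{Poisson}(2m)>k)$.

**Remark 1.** For clusters of two values, the exponent $\kappa$ changes regime exactly at $\gamma_1=\gamma_2$. The boundary met in [22] is thus intrinsic to the estimation of $\theta$. In general the boundary is $d\gamma_1=\gamma_2$. Beyond it, the least favourable clusters contain one moderate extreme and $d$ much larger ones.

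**Remark 2.** Under strong thinning, the data essentially reveal the first few factorial moments of the cluster size $K$, whereas $\theta$ involves $\mathbb P(K=0)$. This explains the critical value $a=1/2$. It is the exponent in Hardy's condition $\mathbb Ee^{c\sqrt K}<\infty$ for the Stieltjes moment problem.

## 3. Examples and orders of magnitude

Every $d$-dependent sequence with $F(1)>0$ satisfies (A1) and (A3) with $a=1$, as well as the first part of (A5), for large $L$.

Let $(Z_i)$ be i.i.d. Fréchet variables with extreme value index $\gamma_1$. Consider the moving maxima $X_i=\max_{0\le j\le d}b_jZ_{i-j}$, with $b_j>0$, and the geometrically ergodic chain $X_i=\max(bX_{i-1},Z_i)$, with $0<b<1$. In both cases,
$$\mathbb P(\max_{1\le i\le r}X_i\le t)=\exp(-\lambda_rt^{-1/\gamma_1}),$$
where $\lambda_r$ is affine in $r$ for $r\ge d$ and $r\ge1$ respectively. With a Pareto truncating variable, these models belong to $\mathcal Q(d)$ and $\mathcal P(1)$ respectively, with $\beta=1$.

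The table gives the minimax errors for $\beta=1$ and the two truncation strengths simulated in [22].

| $(\gamma_1,\gamma_2)$ | $d=1$ | $d=3$ | $d=10$ | $a=1$ | $a<1/2$ |
|---|---|---|---|---|---|
| $(1/4,\,2)$ | $n^{-4/13}$ | $n^{-2/7}$ | $n^{-8/37}$ | $e^{-\Theta(\sqrt{\log n})}$ | $(\log n)^{-4+o(1)}$ |
| $(1/4,\,1/2)$ | $n^{-1/4}$ | $n^{-2/11}$ | $n^{-2/25}$ | $e^{-\Theta(\sqrt{\log n})}$ | $(\log n)^{-1+o(1)}$ |

These rates matter for return levels. If $\bar F$ is regularly varying and $\theta>0$, the median of $\max_{i\le k}X_i$ is asymptotically $\theta^{\gamma_1}$ times its value under independence. An error on $\theta$ therefore becomes a relative error of the same order on this median.

## 4. Conclusion

Random truncation acts in opposite ways on the two parts of an extreme value analysis. Inference on the marginal tail may ignore serial dependence. Inference on clustering remains possible, but at a rate governed by the size of the clusters, and geometric mixing does not guarantee a polynomial rate.

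Several questions remain open. We have not identified the constants in cases (ii) and (iii), nor the logarithmic factor when $d\gamma_1=\gamma_2$. The tuning of $\widehat\theta_n$ uses the parameters of the class, and an adaptive choice would be useful. Finally, the upper bounds rely on markers, which excludes the case where $F$ and $G$ have the same lower endpoint.

## 5. Proofs of the results

The letters $c$ and $C$ denote positive constants which may change from line to line. We set $b_n=\lceil(\log n)^{2/a}\rceil$ and $n_+=\lceil2n/p\rceil$. By Lemma 6 of the appendix, we may always work on the event $\{|\nu-n/p|\le n^{2/3}\}$.

### 5.1. Proof of Theorem 1

(i) Given $\mathbf X$, the probability that no exceedance of $x_n$ is observed up to date $k$ is
$$\prod_{i\le k}\big(1-\bar G(X_i)\mathbb I_{X_i>x_n}\big).$$
Since $\bar F^*\asymp\bar F\bar G$, the level $x_n$ grows at least like a power of $n$, and so does $1/\bar G(x_n)$. Apply Lemma 6 to $\zeta_i=\bar G(X_i)\mathbb I_{X_i>x_n}/\bar G(x_n)$, for which $n\mathbb E\zeta_0\sim p\lambda/\bar G(x_n)$. For $k\sim n/p$, it gives $\sum_{i\le k}\bar G(X_i)\mathbb I_{X_i>x_n}\to\lambda$ in probability. The terms are uniformly small, so the product tends to $e^{-\lambda}$. We conclude by taking expectations and enclosing $\nu$ between two such values of $k$.

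(ii) For a function $f$ on $[t_n,\infty)$, put $\|f\|=|f(t_n)|+\int_{t_n}^\infty|f(x)|\,dx/x$. Let
$$\sigma_n(x)=\big(\bar F(x)/(n\bar G(x))\big)^{1/2},\qquad \sigma_n=\sigma_n(t_n)=\bar F(t_n)/\sqrt{v_n}.$$
Both $\bar F(t_n)$ and $\bar G(t_n)$ are bounded by a negative power of $n$, and $\epsilon>0$ is chosen small in comparison. Let $\Lambda=-\log F$, $\Lambda_n=-\log F_n$ and
$$
\Lambda_n^\circ(x)=\frac pn\sum_{i\le\nu}\frac{\mathbb I_{X_i>x}}{F(X_i)},\qquad
Z_k(x)=\frac pn\sum_{i\le k}\Big(\frac{\xi_i}{\bar G(X_i)}-1\Big)\frac{\mathbb I_{X_i>x}}{F(X_i)} .
$$

We first replace $C_n$ by its limit. We have $nC_n(x)=\sum_{i\le\nu}\xi_i\mathbb I_{Y_i\ge x}-\sum_{i\le\nu}\xi_i\mathbb I_{X_i>x}$. Hence, by Lemma 6, with probability tending to $1$,
$$
|nC_n(x)-nF(x)\bar G(x)/p|\le2n^\epsilon\big(1+n\bar G(x)\big)^{1/2}\quad\text{for all }x.
$$
Choose $\gamma'$ strictly between $\gamma_1\gamma_2/(\gamma_1+\gamma_2)$ and $\gamma_2$. With probability tending to $1$, no $X_i^*$ exceeds $n^{\gamma'}$, while $n\bar G(n^{\gamma'})$ grows like a power of $n$. On $[t_n,n^{\gamma'}]$ we thus have, uniformly,
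$$
-\log\Big(1-\frac1{nC_n(x)}\Big)=\frac p{nF(x)\bar G(x)}\Big(1+O\Big(\frac{n^\epsilon}{\sqrt{n\bar G(x)}}\Big)\Big).
$$
Markov's inequality and Lemma 5 then give
$$
\|\Lambda_n-\Lambda_n^\circ-Z_\nu\|=O_{\mathbb P}\Big(\frac{n^\epsilon\bar F(t_n)}{\sqrt{n\bar G(t_n)}}\Big)=o_{\mathbb P}(\sigma_n).
$$

Next, Lemma 6 yields $\sup_{x\ge t_n}|\Lambda_n^\circ(x)-\Lambda(x)|=O_{\mathbb P}(n^\epsilon\sigma_n\bar G(t_n)^{1/2})$. Integration up to $n^A$ costs a factor $\log n$. The remaining integral is $O_{\mathbb P}(\bar F(n^A))$, which is negligible for large $A$ because $\sigma_n\ge1/n$. Hence $\|\Lambda_n^\circ-\Lambda\|=o_{\mathbb P}(\sigma_n)$.

Given $\mathbf X$, the terms of $Z_k$ are independent and centred. Let $n_0=\lfloor n/p\rfloor$. By Lemma 5 and Doob's inequality,
$$
\mathbb EZ_{n_0}(x)^2\le C\sigma_n(x)^2,\qquad 
\mathbb E\max_{|k-n/p|\le n^{2/3}}\big(Z_k(x)-Z_{n_0}(x)\big)^2\le Cn^{-1/3}\sigma_n(x)^2 .
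$$
Since $\bar F/\bar G$ has a negative index, $\|Z_{n_0}\|=O_{\mathbb P}(\sigma_n)$ and $\|Z_\nu-Z_{n_0}\|=o_{\mathbb P}(\sigma_n)$. In particular $\Lambda_n(t_n)\to0$ in probability, so $\bar F_n-\bar F=(1+o_{\mathbb P}(1))(\Lambda_n-\Lambda)$ uniformly on $[t_n,\infty)$. We have proved that
$$\|\bar F_n-\bar F-Z_{n_0}\|=o_{\mathbb P}(\sigma_n).$$

This gives the first assertion. Since $\widehat\gamma_n=\bar F_n(t_n)^{-1}\int_{t_n}^\infty\bar F_n(x)\,dx/x$ and $\gamma(t_n)\to\gamma_1$, it also gives
$$
\sqrt{v_n}(\widehat\gamma_n-\gamma(t_n))=\frac p{n\sigma_n}\sum_{i\le n_0}\Big(\frac{\xi_i}{\bar G(X_i)}-1\Big)\frac{\log(X_i/t_n)-\gamma_1}{F(X_i)}\,\mathbb I_{X_i>t_n}+o_{\mathbb P}(1).
$$
Restrict the sum to $X_i\le Kt_n$, with $K$ fixed. Its terms are then uniformly $O(v_n^{-1/2})$. By Lemmas 5 and 6, its conditional variance tends in probability to
$$p\gamma_1^2\int_0^{(\log K)/\gamma_1}(z-1)^2e^{-(1-\eta)z}dz.$$
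The Lindeberg theorem therefore applies given $\mathbf X$. As $K\to\infty$, this limit tends to $s^2$, and the limiting variance of the omitted part tends to $0$ by Lemma 5. This ends the proof. ∎

### 5.2. Proof of Theorem 2: upper bounds

We use two approximation lemmas, proved in Sections 5.4 and 5.5.

**Lemma 1.** *Let $1/2\le a\le1$. For all large $m$, there is a polynomial $\varphi$ with $\varphi(0)=1$ and*
$$|\varphi(k)|\le\exp\big(-m+k^a/(2L)\big)\quad\text{for all integers }k\ge1.$$
*Its degree is at most $Cm^{a/(2a-1)}$ if $a>1/2$, and at most $e^{C\sqrt m}$ if $a=1/2$.*

**Lemma 2.** *Let $c_k=(-1)^k\mathbb P(\mathrm{Poisson}(2m)>k)$. Then $|\varphi(k)-\mathbb I_{k=0}|\le e^{-m}$ for all $k\ge0$. If $0<q\le1/2$ and all the arguments of $\Phi$ lie in $[0,2/q]$, then $|\Phi|\le e^{2m/q}$.*

All the bounds in this section are uniform over the class. Note that (A3) implies $p\ge F(1)\ge c$. Put $q=\bar G(T)\asymp u^{(1+\beta)\eta}$. Let $\delta=ru^\beta$, multiplied by $\sqrt{\log n}$ in case (i) when $d\eta=1$. It suffices to prove that $\widehat\theta_n-\theta=O_{\mathbb P}(\delta)$. We will show that
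$$
A_n(t_-)-A_n(t_+)=\frac np\big(\theta_r(t_-)\bar F(t_-)-\theta_r(t_+)\bar F(t_+)\big)+O_{\mathbb P}(nu\delta).\tag{4}
$$

*Preliminaries.* From now on, indices are dates. Let $\tau_r(i)$ and $\tau_r^-(i)$ be the distances from $i$ to the $r$-th marker after and before $i$. By stationarity, both have the law of $\tau_r$. Put $M_i=\tau_r(i)+\tau_r^-(i)$. By (A3), the $\mathbf X$-measurable event $\mathcal E_n=\{\max_{1\le i\le n_+}M_i\le b_n\}$ has probability tending to $1$.

The sums $A_n$ and $B_n$ run over the dates $1\le i<\nu'$, where $\nu'$ is the date of the $r$-th marker from the end of the sample. On $\mathcal E_n$ we have $\nu-\nu'<b_n$. For $t\in\{t_-,t_+\}$, define
$$
W_i(t)=\frac{\xi_i\,\mathbb I_{t<X_i\le T}}{\bar G(X_i)},\qquad U_i(t)=W_i(t)\,\Phi\big((W_j(t))_{i<j<i+\tau_r(i)}\big).
$$
Let $K_i(t)$ be the number of dates $j$ with $i<j<i+\tau_r(i)$ and $t<X_j\le T$. These windows depend only on $\mathbf X$, so
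$$
\mathbb E[U_i(t)\mid\mathbf X]=\mathbb I_{t<X_i\le T}\,\varphi(K_i(t)).\tag{5}
$$

In cases (ii)–(iv), the quantities $1/u$, $1/q$ and $b_n$ are $n^{o(1)}$, and we claim that
$$
|\Phi|\le n^{1/8}\quad\text{on }[0,2/q]^{b_n}.\tag{6}
$$
In case (iv), this follows from Lemma 2, since $m/q=o(\log n)$. In cases (ii) and (iii), $c_k$ is the $k$-th finite difference of $\varphi$ at $0$. Thus $|c_k|\le(2e)^k$, and $c_k=0$ beyond the degree $D$ of $\varphi$. It follows that $|\Phi|\le(1+4eb_n/q)^D\le e^{CDm}$. By Lemma 1, this is at most $n^{1/8}$ when $c_*$ is small.

In case (i), we have $M_0\le2d+\tau_d(d)+\tau_d^-(-d)$. The last two variables depend only on the dates $i>d$ and $i<-d$ respectively. The inequality in (A5) extends to nonnegative variables, so for every $\psi\ge0$ and every $k$,
$$
\mathbb E[\psi(X_0)M_0^k]\le C_k\,\mathbb E\psi(X_0).\tag{7}
$$

*Step 1: estimation of $G$.* Given $\mathbf X$ and $(\xi_i)$, the variables $Y_i$ attached to the markers of the sample are i.i.d. with law $G$. By Lemma 6, their number exceeds $cn$ with probability tending to $1$. The process $\bar G_n(x)/\bar G(x)$ is then a martingale in $x$, and Doob's inequality gives
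$$\varepsilon_n:=\sup_{x\le T}|\bar G(x)/\bar G_n(x)-1|=O_{\mathbb P}((nq)^{-1/2}).$$
Let us deduce that $A_n(t)-\sum_{i<\nu'}U_i(t)=O_{\mathbb P}(nu\delta)$.

In cases (ii)–(iv), $\Phi$ is affine in each argument, so (6) bounds its partial derivatives by $qn^{1/8}$. On $\mathcal E_n\cap\{\varepsilon_n\le1\}$, the difference is at most $Cn^{9/8}b_n\varepsilon_n/q=O_{\mathbb P}(n^{2/3})$.

In case (i), we have $\varepsilon_n=O_{\mathbb P}(u^\beta)$, because $\kappa\ge2\beta+(1+\beta)\eta$. Each $U_i(t)$ is a signed sum of at most $\tau_d(i)^d$ monomials in the $W_j(t)$, each of degree at most $d+1$ and conditional mean at most $\mathbb I_{X_i>t}$. Replacing $\bar G$ by $\bar G_n$ multiplies each monomial by $1+O(\varepsilon_n)$. By (7), the sum of all the monomials over $i\le n_+$ has mean $O(nu)$, which proves the claim.

*Step 2: fluctuations due to truncation.* Let $U_i=U_i(t_-)-U_i(t_+)$. Call a *gap* a maximal run of non-markers, and let $g_i$ be the length of the gap containing $i$, with $g_i=0$ for a marker. Let $V_k$ be the sum of $U_i-\mathbb E[U_i\mid\mathbf X]$ over the dates $1\le i\le n_+$ in the $k$-th gap.

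Given $\mathbf X$, the variable $V_k$ involves only the $Y_j$ in gaps $k,\dots,k+r-1$. The $V_k$ in a given residue class modulo $r$ are therefore independent. Doob's inequality in each class gives
$$
\mathbb E\Big[\max_l\Big(\sum_{k\le l}V_k\Big)^2\,\Big|\,\mathbf X\Big]\le4r\sum_{i\le n_+}g_i\,\mathbb E[U_i^2\mid\mathbf X].\tag{8}
$$
Since $\nu'$ is a marker, the centred sum over $i<\nu'$ is one of these partial sums. In cases (ii)–(iv), it is $O_{\mathbb P}(n^{2/3})$ by (6) and (8).

In case (i), every monomial remaining in $U_i$ contains a value at most $t_+$, and at most $d$ other values. Put $\psi=\bar G^{-d}\,\mathbb I_{(t_-,T]}$. Minkowski's inequality gives
$$
\mathbb E[U_i^2\mid\mathbf X]\le\mathbb I_{X_i>t_-}\,\frac{\tau_d(i)^{2d}}{\bar G(t_+)}\sum_{i\le j<i+\tau_d(i)}\psi(X_j).
$$
For a pair $(i,j)$ contributing to this bound, fewer than $d$ markers lie between $i$ and $j$. The gap and the window of $i$ are then contained in $[j-\tau_d^-(j),j+\tau_d(j)]$. Thus $g_i$ and $\tau_d(i)$ are at most $M_j$, and a given $j$ occurs for at most $M_j$ dates $i$. By stationarity and (7),
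$$
\mathbb E[g_0U_0^2]\le\frac{\mathbb E[\psi(X_0)M_0^{2d+2}]}{\bar G(t_+)}\le Cu^{-\eta}\int_{t_-}^T\frac{dF}{\bar G^d}.
$$
By (A2) and a dyadic decomposition, the integral is $O(u^{1-d\eta-\beta(d\eta-1)_+})$, with an extra factor $\log(1/u)$ if $d\eta=1$. Apart from this factor, the mean of (8) is therefore $O(nu^{2+2\beta-\kappa})=O(n^2u^{2+2\beta})$.

In all cases, the centred sum is $O_{\mathbb P}(nu\delta)$.

*Step 3: bias.* Let $I_i^r(t)$ be the indicator of $\{X_i>t,\ X_{i+1}\le t,\dots,X_{i+r}\le t\}$. We claim that
$$
\mathbb E\big|\mathbb I_{t<X_0\le T}\,\varphi(K_0(t))-I_0^r(t)\big|\le Cru^{1+\beta}.\tag{9}
$$

In cases (ii)–(iv), put $r'=\lceil Lr\rceil$. By (3) and (A3), we have $\omega(r)\le Lu^2$ and $\mathbb E\exp(\tau_r^a/(2L))\le Cu^{-L}$. Since $K_0(t)<\tau_r$, Lemmas 1 and 2 give
$$\mathbb E|\varphi(K_0(t))-\mathbb I_{K_0(t)=0}|\le Cu^2.$$
If $\tau_r\le r'$ and $\max_{0\le j\le r'}X_j\le T$, the indicator of $\{t<X_0\le T,\,K_0(t)=0\}$ lies between $I_0^{r'}(t)$ and $I_0^r(t)$. The left-hand side of (9) is thus at most
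$$
Cu^2+\omega(r')+(r'+1)\bar F(T)+\bar F(t)\big(\theta_r(t)-\theta_{r'}(t)\big),
$$
and (A4) gives (9).

In case (i), $\varphi(k)=\mathbb I_{k=0}$ for $k\le d$. The difference in (9) is bounded by $2\tau_d^d$, and it vanishes except in two situations.

The first is that $X_j>T$ for some $0\le j\le d$. By (7), it contributes $O(\bar F(T))=O(u^{1+\beta})$.

The second is that $X_0>t$, $X_j>t$ and $\tau_d>j$ for some $j>d$. Then there are fewer than $d$ markers among the dates $d+1,\dots,j-d-1$, an event of probability at most $Ce^{-cj}$. Moreover, $\tau_d\le j+d+\tau_d(j+d)$. Applying (A5) at most three times, we bound this contribution by $C\bar F(t)^2\sum_jj^de^{-cj}=O(u^2)$. This proves (9).

*Step 4: conclusion.* By Lemma 6,
$$\sum_{i<\nu'}I_i^r(t)=\frac np\,\theta_r(t)\bar F(t)+O_{\mathbb P}(n^\epsilon\sqrt{nu}).$$
The remainder is $O_{\mathbb P}(nu\delta)$ for small $\epsilon$, because $nu^{1+2\beta}$ grows like a power of $n$. Together with (5) and Steps 1–3, this proves (4).

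The same argument with $\Phi\equiv1$, for which Step 3 is unnecessary, gives
$$B_n(t_-)-B_n(t_+)=\frac np\big(\bar F(t_-)-\bar F(t_+)\big)+O_{\mathbb P}(nu\delta).$$
Finally, $\bar F(t_-)-\bar F(t_+)\ge Lu$ by (2), and $\theta_r(t_\pm)=\theta+O(\delta)$ by (A4) or (A5). Hence $\widehat\theta_n-\theta=O_{\mathbb P}(\delta)$. ∎

### 5.3. Proof of Theorem 2: lower bounds

For the class $\mathcal Q(d)$, let $\pi$ be the binomial law $\mathcal B(d,1/2)$. For $\mathcal P(a)$, let $\pi$ be the law on $\{0,1,\dots\}$ with $\pi_k$ proportional to $\exp(-k^a/256)$.

We call a real power series $f(z)=\sum f_kz^k$ *admissible* if $|f_k|\le\pi_k$ for all $k$, $f_0>0$ and $f(1)=0$. For $q\in[0,1]$, let $|f|_q$ be the sum of the absolute values of the coefficients of $f(1-q+qz)$. This is the total mass of the signed measure $(f_k)$ after thinning with retention probability $q$. The next two lemmas are proved in Sections 5.6 and 5.7.

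**Lemma 3.** *Let $L$ be large enough, and let $G$ be as in (A2). For any admissible $f$ and any $u,y,h\in(0,1]$ with $hyf_0\le u^\beta$, the class contains two models with this $G$ and a common $F$, whose extremal indices differ by at least $c\,hyf_0$. The total variation distance between the two laws of the sample is at most $Cu+\frac12(e^{n\chi}-1)^{1/2}$, where*
$$
\chi=L\,h^2y\,u^{1+\eta}\sup_{q\le L(uy)^\eta}|f|_q .
$$

**Lemma 4.** *Consider the class $\mathcal P(a)$. Let $D\ge1$ be an integer and $\ell=(\sum_{j\le D}j^{-1/(2a)})^2$. There is an admissible $f$ with $f_0=e^{-C_0\ell}$ and*
$$|f|_q\le2(4qD)^D\quad\text{for }q\le1/(12D),$$
*where $C_0$ depends only on $a$.*

If $u\to0$ and $n\chi\le1/10$, the distance in Lemma 3 is eventually below $1/2$. No test can then have both error probabilities at most $1/4$. Consequently $R_n\ge c\,hyf_0$, and it remains to choose the parameters.

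(i) Take $f(z)=2^{-d}(1-z)^d$, for which $|f|_q=q^d$. With $h=u^\beta/y$ and $u^\beta\le y\le1$, we get
$$\chi\le Cu^{1+2\beta+(d+1)\eta}\,y^{d\eta-1}.$$
Choose $y=1$ if $d\eta\le1$, and $y=u^\beta$ otherwise. Then $\chi\le Cu^\kappa$, and $u=cn^{-1/\kappa}$ gives the bound.

(ii) and (iii) Take $f$ from Lemma 4, $h=y=1$ and $u=f_0^{1/\beta}$. We have $\ell\asymp D^{2-1/a}$ if $a>1/2$, and $\ell\asymp(\log D)^2$ if $a=1/2$. In both cases $\ell/\log D\to\infty$, so $\chi\le Ce^{-c\ell D}$ for large $D$. The choice $D=\lceil C(\log n)^{a/(3a-1)}\rceil$, with $C$ large, gives $n\chi\to0$. Hence $R_n\ge ce^{-C_0\ell}$, which is the stated bound.

(iv) Now $\ell$ is bounded, so $f_0\ge c$. Take $D=\lceil\log n\rceil$, $h=1$, $y=u^\beta$ and $u^{(1+\beta)\eta}=1/(12LD)$. Then $\chi\le C3^{-D}=o(1/n)$, and $R_n\ge c(\log n)^{-\beta/((1+\beta)\eta)}$. ∎

### 5.4. Proof of Lemma 1

Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and put
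$$
\phi_N(x)=\frac m{18x}\Big(1-\mathsf T_N\Big(1-\frac{18x}{mN^2}\Big)\Big).
$$
This is a polynomial of degree $N-1$, with $\phi_N(0)=1$ because $\mathsf T_N'(1)=N^2$. We have $|\mathsf T_N(x)|\le1$ on $[-1,1]$, and $|\mathsf T_N(x)|\le|2x|^N$ elsewhere on the real line. Hence, for $x>0$,
$$|\phi_N(x)|\le\frac m{9x}\max\Big(1,\frac{36x}{mN^2}\Big)^N.$$
Define
$$
\varphi(x)=\prod_{j=1}^m\Big(1-\frac xj\Big)\phi_{N_j}(x),\tag{10}
$$
which has degree $\sum_jN_j$. For an integer $k\ge1$, we have $\prod_{j\le m}|1-k/j|=\binom{k-1}m\le(ek/m)^m$. Since $e/9<1/e$, we obtain
$$
|\varphi(k)|\le e^{-m+\Sigma_k},\qquad\text{where }\Sigma_k=\sum_{j=1}^mN_j\log_+\frac{36k}{mN_j^2}.
$$

If $a>1/2$, take all the $N_j$ equal to $N=\lceil(144Lm^{1-a})^{1/(2a-1)}\rceil$. From $\log_+x\le2x^a$ we get $\Sigma_k\le72m^{1-a}N^{1-2a}k^a\le k^a/(2L)$. The degree is $mN\le Cm^{a/(2a-1)}$.

If $a=1/2$, take $b=\lfloor\sqrt m/(168L)\rfloor$ and $N_j=2^{\lceil j/b\rceil}$. With $x=6\sqrt{k/m}$,
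$$
\Sigma_k\le2b\sum_{2^i\le x}2^i\log(x/2^i)\le4b\sum_{2^i\le x}\sqrt{2^ix}\le14bx\le\frac{\sqrt k}{2L}.
$$
The degree is at most $m2^{m/b+1}\le e^{C\sqrt m}$. ∎

### 5.5. Proof of Lemma 2

We use a Carleman-type integral. Let $\Gamma_\rho$ be the positively oriented circle $|z-\rho|=\rho$, on which $\mathrm{Re}(1/z)=1/(2\rho)$. The substitution $w=1/z$ and Laplace inversion give
$$
\frac1{2\pi i}\int_{\Gamma_{q/2}}z^ke^{2m(1/z-1)}\frac{dz}{1-z}=\frac1{2\pi i}\int_{1/q-i\infty}^{1/q+i\infty}\frac{e^{2m(w-1)}}{w^{k+1}(w-1)}\,dw=\mathbb P(\mathrm{Poisson}(2m)>k).
$$
Therefore
$$
\Phi(x_1,\dots,x_K)=\frac1{2\pi i}\int_{\Gamma_{q/2}}\prod_{j}(1-zx_j)\,e^{2m(1/z-1)}\frac{dz}{1-z}.
$$
For $z\in\Gamma_{q/2}$ and $0\le x\le2/q$, convexity gives $|1-zx|\le1$. This proves the bound on $\Phi$.

Taking $k$ arguments equal to $1$ expresses $\varphi(k)$ as the integral of $(1-z)^{k-1}e^{2m(1/z-1)}$. In the region between $\Gamma_{q/2}$ and $\Gamma_1$, this function is bounded near $0$. Its only possible pole there is $z=1$, with residue $-\mathbb I_{k=0}$. Thus $\varphi(k)-\mathbb I_{k=0}$ equals the same integral over $\Gamma_1$, where the integrand has modulus $e^{-m}$. ∎

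### 5.6. Proof of Lemma 3

*Construction.* We use regenerative sequences (see [20] for their extremes), obtained by concatenating i.i.d. finite words and taking the stationary version. For the class $\mathcal Q(d)$, read $a=1$ below.

Every word starts with a marker, uniform on $(0,1)$ and independent of the rest. With probability $1-\lambda$, the word stops there. With probability $\lambda$, it continues with $B\in\{0,1\}$ copies of $y^{\gamma_1}S$, followed by $K$ copies of $S$. Here $\mathbb P(S>x)=x^{-1/\gamma_1}$ for $x\ge1$, and
$$
\mathbb P(B=b,K=k\mid S)=\tfrac12\big(\pi_k+h'(-1)^bf_k\,\mathbb I_{S>(uy)^{-\gamma_1}}\big).\tag{11}
$$
The two models correspond to $h'=0$ and $h'=h$. In both, given $S$, the variable $K$ has law $\pi$, and $B$ is uniform because $f(1)=0$.

Let $N$ be the length of a word. We fix $c_1>0$ and then $\lambda>0$, depending only on $\pi$, such that
$$
\sum_{k\ge1}\mathbb P(N>k)\,e^{c_1k^a}\le\tfrac12 .\tag{12}
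$$
The mean $\mu=\mathbb EN\le3/2$ is the same in both models. With $\bar k=\sum k\pi_k$, both have the continuous marginal law for which
$$\bar F(x)=\frac\lambda\mu\,(y/2+\bar k)\,x^{-1/\gamma_1},\qquad x\ge1,$$
and their marginal laws also agree below $1$. This gives (A2).

*Conditions (A1) and (A3).* Let $\rho_k$ be the probability that a word starts at $k$, given that one starts at $0$. The renewal equation reads
$$(1-z)\sum_{k\ge0}\rho_kz^k=\Big(1+\sum_{k\ge1}\mathbb P(N>k)z^k\Big)^{-1}.$$
The weight $e^{c_1k^a}$ is submultiplicative. By (12) and the Neumann series, the coefficients of the right-hand side have weighted $\ell^1$ norm at most $2$. Their partial sums are the $\rho_k$ and their total is $1/\mu$. Hence $|\rho_k-1/\mu|\le2e^{-c_1k^a}$.

Let $E\in\sigma(X_i,i\le0)$ and $E'\in\sigma(X_i,i\ge k)$. Let $\varsigma$ be the first starting date $\ge1$, and $\varsigma'$ the last one $\le k$. For $i\le k/3$ and $j\ge2k/3$, regeneration gives
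$$
\mathbb P(E,\varsigma=i,E',\varsigma'=j)=\mu\rho_{j-i}\,\mathbb P(E,\varsigma=i)\,\mathbb P(E',\varsigma'=j).
$$
By (12), the other values of $\varsigma$ and $\varsigma'$ have probability at most $Ce^{-ck^a}$. This proves (A1).

Next, $\tau_r\le\varsigma+N_1+\dots+N_r$, where the $N_j$ are independent copies of $N$. With $w=c_1k^{a-1}/2$, we have
$$\mathbb E[e^{wN}\mathbb I_{N\le k}]\le1+w\,\mathbb E[Ne^{c_1N^a/2}]\le e^{Cw}.$$
Therefore $\mathbb P(\tau_r>k)\le\mathbb P(\varsigma>k/2)+r\mathbb P(N>k)+e^{Crw-kw/2}$. This proves (A3) for large $L$.

*Conditions (A4) and (A5).* For $x\ge1$, the event $\{X_0>x\ge X_1\}$ occurs exactly when date $0$ ends a word whose maximum exceeds $x$. Its probability is
$$\frac\lambda\mu\Big(\mathbb P(K\ge1,S>x)+\mathbb P(K=0,B=1,y^{\gamma_1}S>x)\Big).$$
By (11), it follows that
$$
\theta_1(x)=\frac{2(1-\pi_0)+\pi_0y-h'yf_0\min(1,ux^{1/\gamma_1})}{y+2\bar k}.
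$$
Let $\theta$ be its constant value for $x\ge u^{-\gamma_1}$. The two values of $\theta$ differ by $hyf_0/(y+2\bar k)$, as required. For $x<u^{-\gamma_1}$, we have $|\theta_1(x)-\theta|\le Cu^\beta\le C\bar F(x)^\beta$. Regeneration at date $1$ gives $0\le\theta_1(x)-\theta_r(x)\le\mu r\bar F(x)$. This proves (A4) and the second part of (A5).

When $\pi$ is binomial, $N\le d+2$, so the first starting date $j\ge0$ is at most $d+1$. Given this date, events $E$ and $E'$ as in (A5) are independent. For $j=0$, this uses the independence of the first letter from the rest of the word. The conditional probability of $E'$ equals its probability given that a word starts at $j$, which is at most $\mu\mathbb P(E')$. This proves the first part of (A5).

*Distance between the samples.* Each word yields at least one observation. The sample is therefore a function of the word covering date $1$, the position of date $1$ in it, its truncating variables, and the observed parts of the next $n$ words. The first word has the length-biased law. By (11), it contributes at most $Cuy$ to the total variation distance.

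For each subsequent word, let $Q_{h'}$ be the law of $(S,B^*,K^*)$, where $B^*$ and $K^*$ count the surviving copies. A separate symbol is used when the word stops at its marker. The observed part of the word is obtained from this variable through a Markov kernel that does not depend on $h'$.

Since $|f_k|\le\pi_k$, we have $|Q_h-Q_0|\le hQ_0$. Given $S>(uy)^{-\gamma_1}$, put $q=\bar G(S)\le L(uy)^\eta$ and $q'=\bar G(y^{\gamma_1}S)\le Lu^\eta$. The difference between the two conditional laws of $(B^*,K^*)$ has generating function
$$\tfrac h2\,q'(1-z')\,f(1-q+qz),$$
hence total mass $hq'|f|_q$. It follows that
$$\int\Big(\frac{dQ_h}{dQ_0}-1\Big)^2dQ_0\le h\int|dQ_h-dQ_0|\le\chi.$$
For $n$ independent words, the chi-square divergence is at most $e^{n\chi}-1$. The total variation distance is at most half its square root. ∎

### 5.7. Proof of Lemma 4

Put $\epsilon_j=\sqrt\ell\,j^{-1/(2a)}+\ell/D$ and
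$$
g(z)=\sum_{k\ge0}g_kz^k=\prod_{j=1}^D\frac{1-z}{1+\epsilon_j-z}.
$$
We have $\sum_j\epsilon_j=2\ell$, so $g_0\ge e^{-2\ell}$. We also have $\max(1,D^{2-1/a})\le\ell\le4D$. The main step is to prove that
$$
|g_k|\le C\exp(64\ell-k^a/256).\tag{13}
$$

Write $x=\mathrm{Re}(z-1)$ and $\varrho=|z-1|$. The $j$-th factor of $g$ has modulus $\varrho\,(\varrho^2-2\epsilon_jx+\epsilon_j^2)^{-1/2}$. It is bounded:

(a) by $1$, if $x\le\epsilon_j/2$;

(b) by $1/3$, if $\epsilon_j\ge4\varrho$;

(c) by $\exp(2\epsilon_jx/\varrho^2)$, if $0<x\le\varrho/2$, because then $(2\epsilon_jx-\epsilon_j^2)/\varrho^2\le1/4$.

We apply Cauchy's formula, with a contour depending on $k$.

If $k\le64\ell$, the unit circle and (a) give $|g_k|\le1$, which implies (13).

If $k\ge D^2/\ell$, the circle of radius $1+\ell/(2D)$ and (a) give $|g_k|\le e^{-k\ell/(4D)}$. This implies (13), since $k^{1-a}\ell/D\ge D^{1-2a}\ell^a\ge1$.

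Suppose now that $64\ell<k<D^2/\ell$. Then $k^a\le D$, and consequently $\sqrt{k\ell}\ge k^a$. Put $\varrho_0=4\sqrt{\ell/k}<1/2$. We integrate along the boundary of the disc $|z|\le1+\varrho_0/2$ from which the half-disc $\{\varrho<\varrho_0,\ x>0\}$ has been removed. This region contains no pole. Its boundary has bounded length, lies in $|z|\ge1$, and consists of two parts.

The first part is made of the segment $\{x=0,\ \varrho\le\varrho_0\}$ and of two arcs on which $\varrho=\varrho_0$ and $0\le x\le\varrho_0/2$. There, (b) applies to the first $J=\lfloor(k/256)^a\rfloor$ factors, and (a) or (c) to the others. Since $4\ell/\varrho_0^2=k/4$,
$$|g(z)z^{-k}|\le3^{-J}e^{kx/4}(1+x)^{-k}\le3^{-J}.$$

The second part lies on the circle $|z|=1+\varrho_0/2$. There, $\varrho\ge\varrho_0$ and $x\le\varrho_0/2$. By (a) and (c),
$$|g(z)z^{-k}|\le e^{k\varrho_0/8}e^{-k\varrho_0/4}=e^{-\sqrt{k\ell}/2}\le e^{-k^a/2}.$$
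This completes the proof of (13).

By (13), the function $f=e^{-C_0\ell}g/g_0$ is admissible when $C_0$ is large, and $|f(z)|\le|g(z)|$. Let $q\le1/(12D)$ and $|z|\le2$. The point $1-q+qz$ is then within $3q$ of $1$. Since $\epsilon_j\ge1/D$, each factor of $g$ at this point has modulus at most $4qD$. Cauchy's estimate on $|z|=2$ gives $|f|_q\le2(4qD)^D$. ∎

## 6. Appendix

Lemma 5 gathers standard consequences of Karamata's theorem and Potter's bounds [2]. The case $b=1$, $\psi=\log^k$ is Lemma 8 of [22]. Lemma 6 is the deviation bound used throughout Section 5.

**Lemma 5.** *If $\phi$ is regularly varying with a negative index, then $\int_t^\infty\phi(x)\,dx/x=O(\phi(t))$. Let $\bar F$ and $\bar G$ be as in Theorem 1, let $0\le b<1/\eta$, and let $\psi$ be piecewise continuous on $[1,\infty)$ with $|\psi|\le C(1+\log)^C$. Then, as $t\to\infty$,*
$$
\frac{\bar G(t)^b}{\bar F(t)}\int_t^\infty\psi(x/t)\,\frac{dF(x)}{\bar G(x)^b}\longrightarrow\int_0^\infty\psi(e^{\gamma_1z})\,e^{-(1-b\eta)z}\,dz .
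$$

**Lemma 6.** *Assume (A1), and let $\epsilon>0$. Let $\zeta_i\in[0,1]$ be obtained by applying a function, which may depend on $n$, to $(X_j,Y_j)_{i\le j\le i+b_n}$. Put $\bar\zeta=\mathbb E\zeta_0$. With probability tending to $1$, we have $|\nu-n/p|\le n^{1/2+\epsilon}$, and both*
$$
\max_{k\le n_+}\Big|\sum_{i=1}^k\zeta_i-k\bar\zeta\Big|\qquad\text{and}\qquad\max_{\nu-b_n\le k\le\nu}\Big|\sum_{i=1}^k\zeta_i-\frac np\bar\zeta\Big|
$$
*are at most $n^\epsilon(1+n\bar\zeta)^{1/2}$. For a family $\zeta_i(x)$ which is monotone in $x$ and has a continuous mean, this holds simultaneously for all $x$. The convergence is uniform over models with the same $a$ and $L$, and with $p$ bounded below.*

*Proof.* The sequence $(X_i,Y_i)$ also satisfies (A1), since strong mixing coefficients are subadditive for independent sequences [3]. Split the centred sum into its residue classes modulo $2b_n$, and expand the $2l$-th power of the sum over one class. By the covariance inequality for bounded variables, the expectation of each product differs from its value under independence by at most $8l\alpha(b_n)$. This decreases faster than any power of $n$. The inequalities of Rosenthal and Minkowski then give
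$$\mathbb E\Big|\sum_{i=1}^k\zeta_i-k\bar\zeta\Big|^{2l}\le C_l\,b_n^{2l}(1+n\bar\zeta)^l,\qquad k\le n_+ .$$
For large $l$, Markov's inequality and a union bound over $k$ prove the bound on the first maximum, with failure probability $O(n^{-2})$.

Applied to $\zeta_i=\xi_i$ with a smaller $\epsilon$, this bound gives the assertion on $\nu$. The bound on the second maximum follows, since $\bar\zeta\sqrt n\le(n\bar\zeta)^{1/2}$. For a monotone family, we apply these bounds on a grid of $O(n)$ points whose consecutive means differ by at most $1/n$, and use monotonicity between the grid points. ∎
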